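\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\MS}{\mathcal{S}}
\newcommand{\MP}{\mathrm{MP}}
\newcommand{\MPC}{\mathrm{MP}^{\mathrm{C}}}
\newcommand{\MPEF}{\mathrm{MP}^{\mathrm{EF}}}
\newcommand{\MPRMC}{\mathrm{MP}^{\mathrm{RMC}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{On implying all recursive McCormick relaxations\\ by a linear program of polynomial size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Khajavirad proved that every recursive McCormick relaxation of a binary polynomial optimization problem is implied by the extended flower relaxation, which is tractable when the degree is fixed. We remove the assumption on the degree. We give a linear program, of size quadratic in the total length of the monomials, that implies all recursive McCormick relaxations as well as all extended flower, running intersection and spanning-tree inequalities. In contrast, the extended flower relaxation itself can have exponential extension complexity. Our result still holds if the two factors of each product in the recursion may share one variable. This is best possible: if they may share two, then no linear program of polynomial size implies all the resulting relaxations.
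\end{abstract}

\section{Binary polynomial optimization of arbitrary degree}
\label{sec:intro}

Let $f_0,\ldots,f_m$ be multilinear polynomials in variables $x_v$, $v\in V$. The subject of this paper is the problem
\begin{equation}\label{BP}\tag{BP}
\begin{split}
\max & \quad f_0(x)\\
{\rm s.t.} & \quad f_j(x)\le b_j, \quad \forall j\in\{1,\ldots,m\}\\
& \quad x\in\{0,1\}^V.
\end{split}
\end{equation}
Following Del Pia and Khajavirad~\cite{dPK17}, we record the monomials of degree at least two as the edges of a hypergraph $G=(V,E)$. We assume that $E\neq\emptyset$ and that every node lies in an edge. With one variable $z_p$ for each $p\in V\cup E$, the functions $f_j$ become affine on the \emph{multilinear set}
\[
\MS_G=\Big\{z\in\{0,1\}^{V\cup E}:\ z_e=\prod_{v\in e}z_v,\ \forall e\in E\Big\},
\]
whose convex hull is the \emph{multilinear polytope} $\MP_G$. We identify a node $v$ with the set $\{v\}$, and we let $z_\emptyset:=1$ and $[k]:=\{1,\ldots,k\}$. The degree of Problem~\eqref{BP} is the \emph{rank} $r:=\max_{e\in E}|e|$ of $G$. We measure the input by
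\[
N:=\sum_{e\in E}|e|.
\]
A \emph{relaxation} of $\MS_G$ is a convex subset of $\R^{V\cup E}\times\R^k$, $k\ge0$, whose projection onto $\R^{V\cup E}$ contains $\MS_G$. One relaxation \emph{implies} another if its projection is contained in that of the other. The \emph{size} of a linear programming (LP) relaxation is the number of its variables and constraints.

Khajavirad~\cite{Kha23} showed that a single LP relaxation implies all recursive McCormick relaxations of $\MS_G$, and that it can be solved in polynomial time if $r$ is fixed. The later complete edge relaxation~\cite{dPK25} also implies all of them, and has polynomial size if $r=O(\log N)$. For unrestricted $r$ there is an obstacle: the intersection of all recursive McCormick relaxations is described by extended flower inequalities~\cite{SW23}, and already the separation of flower inequalities is NP-hard~\cite{dPKS20}.

We get around this obstacle by passing to a larger family of inequalities. Our main result, Proposition~\ref{prop:main}, gives an LP of size $O(N^2)$ that implies all recursive McCormick relaxations in every degree. Two lower bounds complement it. Proposition~\ref{prop:flower} shows that no reformulation of the LP of~\cite{Kha23} has polynomial size. Proposition~\ref{prop:two} shows that the main result is sharp with respect to the overlap of the factors, a parameter that we define next.

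\subsection{Recursive McCormick relaxations with overlap}

Choose a family $\bar E$ of subsets of $V$ of cardinality at least two, disjoint from $E$. Its members are the \emph{artificial edges}, and each of them receives a variable. For every $I\in E\cup\bar E$, choose a decomposition $I=J\cup K$, where $J,K\in V\cup E\cup\bar E$ are proper subsets of $I$, and where $J\cap K$ is empty or belongs to $V\cup E\cup\bar E$. Relax the equation $z_I=z_Jz_K$ to
\begin{equation}\label{eq:rmc}
z_I\ge0,\qquad z_I\le z_J,\qquad z_I\le z_K,\qquad z_J+z_K-z_{J\cap K}\le z_I.
\end{equation}
The last inequality is valid because $z_{J\cap K}=1$ as soon as $z_J=1$ or $z_K=1$. We call the system formed by~\eqref{eq:rmc} for all $I\in E\cup\bar E$, and by $0\le z_v\le1$ for all $v\in V$, a \emph{recursive McCormick relaxation} (RMC). Its \emph{overlap} is the largest value of $|J\cap K|$, and its projection onto $\R^{V\cup E}$ is denoted by $\MPRMC_G$. By induction on $|I|$, every RMC implies $z_I\le z_v$ for all $v\in I$.

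If $J\cap K=\emptyset$, then~\eqref{eq:rmc} consists of the inequalities of McCormick~\cite{McC76}. The RMCs studied in~\cite{Kha23,RCBN22} are those of overlap zero. Their strength depends on the chosen decompositions, and Raghunathan et al.~\cite{RCBN22} use mixed-integer programming to select good ones. Schutte and Walter~\cite{SW23} consider more general \emph{recursive linearizations}. There, $I$ is the union of any number of possibly intersecting sets $J_1,\ldots,J_k$, and the constraints are $0\le z_I\le z_{J_i}\le 1$ and $1-z_I\le\sum_i(1-z_{J_i})$. For two intersecting factors, this amounts to weakening~\eqref{eq:rmc} by writing $1$ in place of $z_{J\cap K}$.

\subsection{Multilinear polytopes and centered inequalities}

We recall the relaxations with which we compare, and then define the one studied in this paper.

\paragraph{The extended flower relaxation.}
We say that $T\subseteq V\cup E$ \emph{covers} $p$ if $p\subseteq\bigcup_{q\in T}q$. The extended flower relaxation $\MPEF_G$ is the set of all $z\in[0,1]^{V\cup E}$ such that
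\begin{equation}\label{eq:cover}
1-z_p\le\sum_{q\in T}(1-z_q),\qquad \forall p\in V\cup E,\ \forall T\text{ covering }p.
\end{equation}
This system contains the standard linearization and the flower inequalities of~\cite{dPK18}. It is written in the manner of~\cite{SW23}; the definition in~\cite{Kha23} omits redundant covers. The main theorem of~\cite{Kha23} states that $\MPEF_G\subseteq\MPRMC_G$ for every RMC of overlap zero. It is accompanied by a separation algorithm that takes $O(|E|(r2^r|E|+r^22^{r^2/2}))$ operations. Schutte and Walter~\cite{SW23} extended the inclusion to recursive linearizations, and proved that $\MPEF_G$ equals the intersection of the sets $\MPRMC_G$ over all RMCs of overlap zero.

\paragraph{Running intersection and spanning-tree inequalities.}
Let $p_1,\ldots,p_k\in V\cup E$ cover an edge $e$, and let $U_i:=p_1\cup\cdots\cup p_i$. For $i\ge2$, let $L_i\subseteq p_i\cap U_{i-1}$ have at most one element. The monomials of any binary point satisfy
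\begin{equation}\label{eq:steps}
z_{U_{i-1}}+z_{p_i}-z_{L_i}\le z_{U_i},\quad \forall i\in\{2,\ldots,k\},\qquad\qquad z_{U_k}\le z_e.
\end{equation}
Summing these gives the valid inequality
\begin{equation}\label{eq:chain}
\sum_{i=1}^k z_{p_i}-\sum_{i=2}^k z_{L_i}-z_e\le0.
\end{equation}
The running intersection inequalities of Del Pia and Khajavirad~\cite{dPK21} have this form, and so do the recent spanning-tree inequalities of Dettori and Di Gregorio~\cite{DDG26}. To see this, list the neighbors of $e$ in a running intersection ordering, or outwards from a root of the tree, and then list the uncovered nodes of $e$. Polynomial-time separation algorithms are given in~\cite{dPKS20} for the first family when the rank is fixed, and in~\cite{DDG26} for the second when the number of neighbors is fixed.

\paragraph{The complete edge relaxation.}
Del Pia and Khajavirad~\cite{dPK25} introduce a variable for every subset of an edge, and impose on each maximal edge the multilinear polytope of the complete hypergraph. This relaxation implies all RMCs of overlap zero. It is exact if and only if $G$ is $\alpha$-acyclic, and in particular it is exact if $V\in E$. Its size is exponential in $r$.

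\paragraph{The centered relaxation.}
Consider a linear inequality, written with the sign $\le$, in the variables $z_p$, $p\in V\cup E$, and possibly in further variables. We call it \emph{centered} if, apart from the node variables $z_v$, $v\in V$, at most one variable has a negative coefficient. Inequalities~\eqref{eq:cover} and~\eqref{eq:chain} are centered. We define the \emph{centered relaxation} as
\[
\MPC_G:=\big\{z\in\R^{V\cup E}:\ z\text{ satisfies every centered inequality that is valid for }\MP_G\big\}.
\]

We say that two points \emph{agree on the nodes} if they have the same coordinates $z_v$, $v\in V$. A set is \emph{min-closed} if it contains the componentwise minimum of any two of its points that agree on the nodes. Every set defined by centered inequalities is min-closed; this observation goes back to Cottle and Veinott~\cite{CV72}. Indeed, fix a centered inequality, and among the two points take one in which the non-node variable with negative coefficient is smallest (either point, if there is no such variable). Passing from this point to the minimum only decreases variables with nonnegative coefficients, so the inequality remains satisfied.

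\paragraph{Optimizing over the centered relaxation.}
For each $e\in E$, let $T_e\subseteq V\cup E$ consist of $e$ and of the nodes of $e$. For each $t\in T_e$, introduce a scalar $\lambda^{e,t}$ and a vector $z^{e,t}\in\R^{V\cup E}$, subject to
\begin{equation}\label{eq:LP}
\begin{aligned}
&\sum_{t\in T_e}\lambda^{e,t}=1,\qquad \sum_{t\in T_e}z^{e,t}=z,\\
&0\le z^{e,t}_f\le z^{e,t}_v\le\lambda^{e,t}, && \forall t\in T_e,\ \forall f\in E,\ \forall v\in f,\\
&z^{e,e}_e=\lambda^{e,e},\qquad z^{e,v}_v=0, && \forall v\in e.
\end{aligned}
\end{equation}
The systems of different edges share only the vector $z$. System~\eqref{eq:LP} combines two classical tools: the formulation of Balas~\cite{Bal98} for a union of polytopes, and the integrality of the selection polytope of Rhys~\cite{Rhy70}. Related disjunctions into submodular pieces are used for bilinear functions by Wu, He and Tawarmalani~\cite{WHT26}.

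\begin{proposition}\label{prop:char}
Let $G=(V,E)$ be a hypergraph and let $z\in\R^{V\cup E}$. The following are equivalent:
\begin{itemize}
\item[(a)] $z\in\MPC_G$;
\item[(b)] System~\eqref{eq:LP} has a solution for every $e\in E$;
\item[(c)] $z$ is the componentwise minimum of finitely many points of $\MP_G$ that agree on the nodes.
\end{itemize}
\end{proposition}

\begin{proof}
Define
\begin{align*}
P&:=\{z\in\R^{V\cup E}:\ 0\le z_f\le z_v\le1,\ \forall f\in E,\ \forall v\in f\},\\
D_e&:=\conv\Big\{\zeta\in P\cap\{0,1\}^{V\cup E}:\ \zeta_e=\prod_{v\in e}\zeta_v\Big\},\qquad \forall e\in E.
\end{align*}
We refer to the binary points in the second line as the generators of $D_e$.

\begin{claim}\label{cl:balas}
System~\eqref{eq:LP} for the edge $e$ has a solution if and only if $z\in D_e$.
\end{claim}

Take a point of $P$, draw $\theta$ uniformly from $(0,1]$, and round each coordinate to one if it is at least $\theta$ and to zero otherwise. The outcome lies in $P$, and its mean is the given point. Hence $P$ has binary vertices, and so do its faces $P_e:=P\cap\{z_e=1\}$ and $P_v:=P\cap\{z_v=0\}$, $v\in e$. A binary point of $P$ lies in one of these faces if and only if it is a generator of $D_e$. Thus $D_e=\conv\bigcup_{t\in T_e}P_t$. The last two lines of~\eqref{eq:LP} say precisely that $\lambda^{e,t}\ge0$ and $z^{e,t}\in\lambda^{e,t}P_t$ for all $t\in T_e$, and the claim follows.

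\begin{claim}\label{cl:dom}
We have $z\in D_e$ if and only if $z\ge0$ and there is a point $w\in\MP_G$ that agrees with $z$ on the nodes and satisfies $w\ge z$ and $w_e=z_e$.
\end{claim}

If $z$ is a generator of $D_e$, let $w$ be the point of $\MS_G$ that agrees with $z$ on the nodes. It has the required properties, and taking convex combinations proves the ``only if'' part. For the converse, note that $\MP_G\subseteq D_e$. For $f\in E\setminus\{e\}$, the linear map that sets coordinate $f$ to zero sends generators to generators, so it maps $D_e$ into itself. By convexity, coordinate $f$ of a point of $D_e$ can be lowered to any nonnegative value without leaving $D_e$. Starting from $w$ and doing this for each $f\ne e$ in turn, we obtain $z\in D_e$. This proves the claim.

\smallskip

\emph{(a) implies (b).} The inequalities $-z_p\le0$ are valid and centered, so $z\ge0$. Fix $e\in E$, and consider the polyhedron
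\[
R_e:=\{w-y:\ w\in\MP_G,\ y\ge0,\ y_p=0\ \ \forall p\in V\cup\{e\}\}.
\]
An inequality that is valid for $R_e$ is valid for $\MP_G$, and it has a nonnegative coefficient on every edge other than $e$. It is therefore centered, and $z$ satisfies it. Hence $z\in R_e$, and Claims~\ref{cl:dom} and~\ref{cl:balas} give~(b).

\emph{(b) implies (c).} For each $e\in E$, the two claims provide a point $w^e\in\MP_G$ that agrees with $z$ on the nodes, with $w^e\ge z$ and $w^e_e=z_e$. The componentwise minimum of these points is $z$.

\emph{(c) implies (a).} The set $\MPC_G$ contains $\MP_G$ and is min-closed.
\end{proof}

\section{A comparison of the strength and size of relaxations}
\label{sec:compare}

We first show that the centered relaxation implies every RMC of overlap at most one. We then prove the two lower bounds, and finish with examples that compare it with the other relaxations of Section~\ref{sec:intro}.

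\subsection{Recursive McCormick relaxations versus the centered relaxation}

The following is our main result. In part~(ii), the additional variables of the relaxation may be arbitrarily many and need not stand for monomials.

\begin{proposition}\label{prop:main}
Let $G=(V,E)$ be a hypergraph of any rank.
\begin{itemize}
\item[(i)] $\MPC_G$ has an explicit extended formulation of size $O(N^2)$ with coefficients in $\{0,\pm1\}$. A linear function can be maximized over $\MPC_G$ in strongly polynomial time.
\item[(ii)] $\MPC_G$ is a min-closed relaxation of $\MS_G$, and it implies every min-closed relaxation of $\MS_G$.
\item[(iii)] $\MPC_G\subseteq\MPRMC_G$ for every RMC of overlap at most one. Moreover, $\MPC_G\subseteq\MPEF_G$, and all running intersection and spanning-tree inequalities are valid for $\MPC_G$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) By Proposition~\ref{prop:char}, Systems~\eqref{eq:LP} for $e\in E$ together form an extended formulation of $\MPC_G$. We have $|V|\le N$ and $|E|\le N/2$. There are $N+|E|$ pairs $(e,t)$, and each accounts for $O(N)$ variables and constraints. The algorithm of Tardos~\cite{Tar86} solves an LP in polynomial time with a number of arithmetic operations that is polynomial in the encoding length of the constraint matrix alone. Since our matrix has entries in $\{0,\pm1\}$, it runs in strongly polynomial time.

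(ii) The set $\MPC_G$ is defined by valid centered inequalities, so it is a min-closed relaxation. Let $Q$ be any min-closed relaxation and let $z\in\MPC_G$. By Proposition~\ref{prop:char}, $z$ is the componentwise minimum of points $w^1,\ldots,w^k\in\MP_G$ that agree on the nodes. Since $Q$ is convex, its projection contains $\MP_G$, so each $w^i$ extends to a point $(w^i,y^i)\in Q$. These points agree on the nodes. Their componentwise minimum thus lies in $Q$, and it projects onto $z$.

(iii) Write inequalities~\eqref{eq:rmc} as
\[
-z_I\le0,\qquad z_I-z_J\le0,\qquad z_I-z_K\le0,\qquad z_J+z_K-z_{J\cap K}-z_I\le0.
\]
If $|J\cap K|\le1$, then $z_{J\cap K}$ is a constant or a node variable, and all four inequalities are centered. Hence an RMC of overlap at most one is min-closed, and~(ii) applies. The remaining assertions hold because the bounds $0\le z_p\le1$ and inequalities~\eqref{eq:cover} and~\eqref{eq:chain} are valid and centered.
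\end{proof}

Adding the linearized constraints of Problem~\eqref{BP} to this formulation, we obtain in polynomial time a bound that is at least as good as that of every relaxation in~(ii) and~(iii). There is no conflict with the hardness of separating flower inequalities: a point outside $\MPC_G$ violates some valid centered inequality, but it need not violate a flower inequality.

\begin{remark}
The inequalities of a recursive linearization are centered as well. Schutte and Walter~\cite{SW23} propose to use several linearizations at once while identifying their common artificial variables. One could go further, and add all inequalities~\eqref{eq:chain} of the hypergraph that includes the artificial edges. All systems obtained in this way consist of centered inequalities, so by Proposition~\ref{prop:main}(ii) they are implied by $\MPC_G$.
\end{remark}

\begin{remark}\label{rem:small}
For RMCs of overlap zero, $N$ additional variables and $O(N+|E|^2)$ constraints are enough. For each $e\in E$, impose
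\begin{equation}\label{eq:small}
\begin{aligned}
&0\le z_e\le z_v\le1,\qquad y_{e,v}\ge0, && \forall v\in e,\\
&\sum_{v\in e}y_{e,v}=1-z_e,\qquad \sum_{v\in e\cap q}y_{e,v}\le1-z_q, && \forall q\in V\cup E:\ q\cap e\ne\emptyset.
\end{aligned}
\end{equation}
To extend a point of $\MS_G$ to a solution, choose in each edge $e$ with $z_e=0$ one node $v$ with $z_v=0$, set $y_{e,v}=1$, and set all other entries of $y$ to zero. If $T$ covers $e$, then every solution satisfies
\[
1-z_e=\sum_{v\in e}y_{e,v}\le\sum_{q\in T}\sum_{v\in e\cap q}y_{e,v}\le\sum_{q\in T}(1-z_q).
\]
Inequalities~\eqref{eq:cover} with $p\in V$ follow from the first line of~\eqref{eq:small}. Hence~\eqref{eq:small} implies $\MPEF_G$, and by~\cite{Kha23} it implies all RMCs of overlap zero. Up to the bounds, \eqref{eq:small} is the LP with which Bhaskar and Kumar~\cite{BK18} test whether a partial set function, here $p\mapsto1-z_p$, has a fractionally subadditive extension. They also show that the corresponding problem for subadditive extensions is hard.
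\end{remark}

\subsection{The extended flower relaxation versus polynomial-size linear programs}

Next we show that, in general, an LP of polynomial size that implies all RMCs of overlap zero must be strictly stronger than their intersection.

The nonnegative rank $\rank_+(M)$ of a matrix $M$ is the least number of nonnegative rank-one matrices whose sum is $M$. Both of our lower bounds use the following fact, due to Yannakakis~\cite{Yan91}.
\begin{itemize}
\item[(Y)] Let $Q$ be a polyhedron defined by $s$ inequalities and any number of equations. Suppose that its projection contains the points $z^j$ and satisfies the inequalities $a^i\cdot z\le b_i$. Then the matrix of slacks $(b_i-a^i\cdot z^j)_{i,j}$ has nonnegative rank at most $s+1$.
\end{itemize}
Indeed, by Farkas' lemma, each function $b_i-a^i\cdot z$ coincides on $Q$ with a nonnegative combination of the constant $1$ and the slacks of the $s$ inequalities.

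\begin{proposition}\label{prop:flower}
Let $r\ge4$ be even, and let $G$ be the hypergraph on $r$ nodes whose edges are $V$ and all pairs of nodes, so that $N=r^2$. Then every extended formulation of $\MPEF_G$ has $2^{\Omega(r)}$ inequalities.
\end{proposition}

\begin{proof}
For a set $U\subseteq V$ of odd cardinality, let $\delta(U)$ be the set of pairs with exactly one node in $U$. Give weight $1$ to each node and to each pair outside $\delta(U)$, weight $2$ to each pair in $\delta(U)$, and weight $r/2+1$ to the edge $V$. Define $z^U\in[0,1]^{V\cup E}$ by letting $r(1-z^U_p)$ be the weight of $p$.

To show that $z^U\in\MPEF_G$, we check that the total weight of any cover $T$ of $p$ is at least the weight of $p$. This is clear if $p$ is a node, if $p\in T$, or if $V\in T$. Otherwise, if $p$ is a pair, then $|T|\ge2$. If $p=V$, then either $|T|\ge r/2+1$ or $T$ is a perfect matching, and a perfect matching contains a pair of $\delta(U)$ because $|U|$ is odd. In each case the weight of $T$ is large enough.

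For a perfect matching $T$, the slack of inequality~\eqref{eq:cover} with $p=V$ at the point $z^U$ is $(|T\cap\delta(U)|-1)/r$. By the description of Edmonds~\cite{Edm65}, the numbers $|T\cap\delta(U)|-1$ form the slack matrix of the perfect matching polytope of $K_r$, except for the $\binom r2$ nonnegativity constraints. Rothvoss~\cite{Rot17} proved that the extension complexity of this polytope, which equals the nonnegative rank of its slack matrix~\cite{Yan91}, is $2^{\Omega(r)}$. Omitting $\binom r2$ constraints lowers the nonnegative rank by at most $\binom r2$. The statement now follows from~(Y).
\end{proof}

\subsection{Overlap one versus overlap two}

If $|J\cap K|=2$, then the last inequality in~\eqref{eq:rmc} is not centered. We prove that in this case Proposition~\ref{prop:main} cannot be recovered by any other choice of LP. A similar boundary appears in database theory. Im et al.~\cite{IMNP25} compute the polymatroid bound in polynomial time when all conditioning sets have at most one element, and leave the general case open.

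\begin{proposition}\label{prop:two}
There is a constant $\gamma>0$ such that the following holds for all sufficiently large $r$. Let $G$ be the hypergraph on $r$ nodes whose edges are $V$ and all sets of two or three nodes, so that $N=O(r^3)$. Then every LP relaxation of $\MS_G$ that implies all RMCs of overlap at most two has at least $2^{r^\gamma}$ inequalities.
\end{proposition}

The proof uses a theorem of Kothari, Meka and Raghavendra~\cite[Theorem~1.7]{KMR17}, which we state for $0/1$ variables. A function on $\{0,1\}^n$ is a \emph{conical $d$-junta} if it is a sum of nonnegative functions, each depending on at most $d$ variables. For $f\ge0$, let $\deg_+(f)$ be the least $d$ for which $f$ is a conical $d$-junta, and let $\deg(f)$ be the degree of $f$ as a multilinear polynomial. For $a,a'\in\{0,1\}^b$, let $g(a,a'):=(a_1+a'_1+\sum_{i=1}^ba_ia'_i)\bmod 2$.
\begin{itemize}
\item[(L)] There are constants $c,C>0$ with the following property. Let $f:\{0,1\}^n\to\R_{\ge0}$ have mean one under the uniform distribution, and let $b\ge C\log_2 n$. Let $M$ be the matrix with entries $f(g(\alpha_1,\beta_1),\ldots,g(\alpha_n,\beta_n))$, indexed by $\alpha,\beta\in(\{0,1\}^b)^n$. Then
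\[
\rank_+(M)\ge2^{\,cb\,(\deg_+(f+1/n)-8\deg(f))}.
\]
\end{itemize}
We apply~(L) to a function that counts the dead ends in a digraph. The digraph is a variant of the sink-of-DAG grid used by G\"o\"os et al.~\cite{GHJ22} to separate resolution from Sherali--Adams proofs with small coefficients, and we take the idea of merging paths from that work. Playing the three pairs in a triple against a slack of two follows the arguments of~\cite{Rot17,GJW18}.

\begin{proof}[Proof of Proposition~\ref{prop:two}]
Let $d$ be a positive integer, to be chosen at the end, and let $\ell:=2d+1$ and $W:=12d+2$. Consider the acyclic digraph with vertex set $X:=[\ell]\times[W]\times[W]$ in which the successors of $(t,i,j)$ are
\[
(t,i,j+1)\ \text{ if } j<W,\qquad\text{and}\qquad (t+1,j,1)\ \text{ if } t<\ell.
\]
Let $\Gamma(q)$ be the set of successors of $q\in X$, let $\rho:=(1,1,1)$, and let $\nu:=|X|=O(d^3)$. For $x\in\{0,1\}^X$, define
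\[
\varphi(x):=\sum_{q\in X}(1-x_q)\prod_{q'\in\Gamma(q)}x_{q'}\;-\;(1-x_\rho).
\]
The sum counts the \emph{dead ends} of $x$, that is, the vertices of value zero with no successor of value zero. If $x_\rho=0$, then walking from $\rho$ along vertices of value zero leads to a dead end. Hence $0\le\varphi\le\nu$. Moreover, $\deg(\varphi)\le3$.

\begin{claim}\label{cl:embed}
Identify $X$ with a subset of $V$ by an arbitrary injection. Then some RMC of $\MS_G$ of overlap at most two implies
\begin{equation}\label{eq:peb}
\sum_{q\in X}\big(z_{\Gamma(q)}-z_{\Gamma(q)\cup\{q\}}\big)-(1-z_\rho)\ge0.
\end{equation}
\end{claim}

\emph{Proof of Claim~\ref{cl:embed}.} Order $V$ as $q_1,\ldots,q_r$, so that $X=\{q_1,\ldots,q_\nu\}$ and each vertex of $X$ comes after its successors. Let $\Gamma(q_k):=\emptyset$ for $k>\nu$. Define $S_0:=\emptyset$, $S_k:=\{q_1,\ldots,q_k\}$ and $K_k:=\Gamma(q_k)\cup\{q_k\}$. Then
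\[
S_{k-1}\cup K_k=S_k,\qquad S_{k-1}\cap K_k=\Gamma(q_k).
\]
Take $\bar E:=\{S_k:4\le k<r\}$. Since $|\Gamma(q_k)|\le2$, every nonempty set among $S_k$, $K_k$ and $\Gamma(q_k)$ belongs to $V\cup E\cup\bar E$. Whenever $K_k\ne S_k$, decompose $S_k$ into $S_{k-1}$ and $K_k$. The members of $E\cup\bar E$ that remain have two or three nodes, and we split each of them arbitrarily into two disjoint parts. This defines an RMC of overlap at most two, which satisfies
\[
z_{S_{k-1}}+z_{K_k}-z_{\Gamma(q_k)}\le z_{S_k},\qquad\forall k\in[\nu].
\]
Indeed, if $K_k\neq S_k$ this is part of~\eqref{eq:rmc}, and if $K_k=S_k$ it is an identity, because then $\Gamma(q_k)=S_{k-1}$. Summing over $k\in[\nu]$ and using $z_{S_0}=1$ and $z_{S_\nu}\le z_\rho$, we obtain~\eqref{eq:peb}.

\begin{claim}\label{cl:junta}
If $0\le\varepsilon<1/9$, then $\varphi+\varepsilon$ is not a conical $d$-junta.
\end{claim}

\emph{Proof of Claim~\ref{cl:junta}.} We call a pair $(t,i)\in[\ell]\times[W]$ a \emph{cell} in \emph{layer} $t$. A \emph{configuration} $\sigma$ assigns to each cell a value in $\{0,1,\ldots,W\}$. It determines the point $x\in\{0,1\}^X$ in which $x_{(t,i,j)}=0$ if and only if $j\le\sigma(t,i)$. We use this to view functions of $x$ as functions of $\sigma$. The dead ends of $x$ correspond to the cells $(t,i)$ with $\sigma(t,i)\ge1$ for which either $t=\ell$ or $\sigma(t+1,\sigma(t,i))=0$.

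Independently for each $t\in[\ell+1]$, draw a uniformly random triple $(\pi^1_t,\pi^2_t,\pi^3_t)$ of distinct elements of $[W]$, where for $t=1$ we condition on $\pi^1_1=1$. For $a\in[3]$, \emph{path} $a$ is the sequence $(\pi^a_t)_{t\in[\ell+1]}$, and it \emph{visits} the cells $(t,\pi^a_t)$, $t\in[\ell]$. We define two kinds of random configurations.
\begin{itemize}
\item For $A\subseteq[3]$, let $\sigma_A(t,\pi^a_t):=\pi^a_{t+1}$ for all $a\in A$ and $t\in[\ell]$, and let $\sigma_A$ be zero on all other cells. In subscripts we write $12$ for $\{1,2\}$, and so on.
\item For $\tau\in[2d]$, let $\sigma^\tau$ coincide with $\sigma_{12}$ in the layers $t<\tau$ and with $\sigma_1$ in the layers $t>\tau$. In layer $\tau$, it has the value $\pi^1_{\tau+1}$ on the two cells visited by paths $1$ and $2$, and it is zero elsewhere. Thus path $2$ merges into path $1$.
\end{itemize}
The configurations $\sigma_{123}$, $\sigma_{12}$ and $\sigma^\tau$ all have $x_\rho=0$, and their dead ends correspond to their nonzero cells in layer $\ell$. Therefore
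\begin{equation}\label{eq:values}
\varphi(\sigma_{123})=2,\qquad\varphi(\sigma_{12})=1,\qquad\varphi(\sigma^\tau)=0.
\end{equation}
We show that every conical $d$-junta $h$ satisfies
\begin{equation}\label{eq:key}
\Ex\,h(\sigma_{123})+\frac3d\sum_{\tau=1}^{2d}\Ex\,h(\sigma^\tau)\ \ge\ \frac52\,\Ex\,h(\sigma_{12}).
\end{equation}
This proves the claim, since by~\eqref{eq:values}, for $h=\varphi+\varepsilon$ it reads $2+7\varepsilon\ge\frac52(1+\varepsilon)$, that is, $\varepsilon\ge1/9$.

Each coordinate of $x$ is determined by the value of one cell. By linearity, it thus suffices to prove~\eqref{eq:key} when $h$ is the indicator that a configuration takes prescribed values on a set $Z$ of at most $d$ cells. At least $d$ of the layers $\tau\in[2d]$ contain no cell of $Z$. Fix such a layer, and split $Z$ into the set $Z^-$ of cells in layers $t<\tau$ and the set $Z^+$ of cells in layers $t>\tau$. Let $B^-_A$ and $B^+_A$ be the events that $\sigma_A$ takes the prescribed values on $Z^-$ and on $Z^+$, respectively. The events $B^-_A$ depend only on the triples with $t\le\tau$, and the events $B^+_A$ only on those with $t>\tau$. Hence
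\begin{equation}\label{eq:indep}
\Ex\,h(\sigma_A)=\Pr(B^-_A)\Pr(B^+_A),\qquad \Ex\,h(\sigma^\tau)=\Pr(B^-_{12})\Pr(B^+_1).
\end{equation}
Given paths $1$ and $2$, path $3$ visits any fixed cell with probability at most $1/(W-2)=1/(12d)$. So it avoids $Z$ with conditional probability at least $11/12$, and in that case $\sigma_{123}$ and $\sigma_{12}$ coincide on $Z$. In particular,
\begin{equation}\label{eq:upper}
\Pr(B^-_{123})\ge\tfrac{11}{12}\Pr(B^-_{12}).
\end{equation}
For $a\in[3]$, let $F_a$ be the event that $B^+_{123}$ occurs and path $a$ avoids $Z^+$. The same argument gives $\Pr(F_3)\ge\frac{11}{12}\Pr(B^+_{12})$. Moreover, $F_2\cap F_3\subseteq B^+_1$. The distribution of the triples with $t>\tau$ is invariant under permuting the three paths. Hence $\Pr(F_a)\ge\frac{11}{12}\Pr(B^+_{12})$ for all $a$, and $\Pr(F_a\cap F_{a'})\le\Pr(B^+_1)$ for all $a\ne a'$. It follows that
\begin{equation}\label{eq:lower}
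\Pr(B^+_{123})\ge\sum_a\Pr(F_a)-\sum_{a<a'}\Pr(F_a\cap F_{a'})\ge\tfrac{11}{4}\Pr(B^+_{12})-3\Pr(B^+_1).
\end{equation}
From~\eqref{eq:indep}, \eqref{eq:upper} and~\eqref{eq:lower} we obtain
\[
\Ex\,h(\sigma_{123})\ge\tfrac{11}{12}\Pr(B^-_{12})\Pr(B^+_{123})\ge\tfrac{121}{48}\,\Ex\,h(\sigma_{12})-\tfrac{11}{4}\,\Ex\,h(\sigma^\tau)\ge\tfrac52\,\Ex\,h(\sigma_{12})-3\,\Ex\,h(\sigma^\tau).
\]
Average this inequality over $d$ layers $\tau$ that contain no cell of $Z$. The terms of the other layers in~\eqref{eq:key} are nonnegative, so~\eqref{eq:key} follows.

\medskip

\emph{The size bound.} Let $n:=10\nu$, identify $X$ with $[\nu]$, and regard $\varphi$ as a function on $\{0,1\}^n$ that ignores the last $n-\nu$ variables. Its mean $\mu$ satisfies $0<\mu\le\nu$. The function $f:=\varphi/\mu$ has mean one, and $f+1/n$ is a positive multiple of $\varphi+\mu/n$, where $\mu/n\le1/10$. A conical $d$-junta remains one when some of its variables are fixed, so Claim~\ref{cl:junta} yields $\deg_+(f+1/n)>d$.

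Let $b:=\lceil C\log_2n\rceil$, and choose $d$ as large as possible subject to $n2^b\le r$. Since $n2^b$ is bounded by a polynomial in $d$, we have $d=r^{\Omega(1)}$. Identify $[n]\times\{0,1\}^b$ with a subset of $V$. For $\alpha\in(\{0,1\}^b)^n$, consider inequality~\eqref{eq:peb} for the injection $q\mapsto(q,\alpha_q)$. For $\beta\in(\{0,1\}^b)^n$, let $z^\beta$ be the point of $\MS_G$ in which each node $(q,a)$ has the value $g(a,\beta_q)$ and all other nodes have the value one. The slack of the inequality of $\alpha$ at the point $z^\beta$ is
\[
\varphi\big(g(\alpha_1,\beta_1),\ldots,g(\alpha_n,\beta_n)\big).
\]
These slacks form the matrix $\mu M$, where $M$ is as in~(L).

Finally, consider an LP relaxation with $s$ inequalities that implies all RMCs of overlap at most two. Its projection contains every $z^\beta$, and by Claim~\ref{cl:embed} it satisfies the inequality of every $\alpha$. By~(Y) and~(L),
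\[
s+1\ge\rank_+(M)\ge2^{cb(d-24)}.
\]
As $d=r^{\Omega(1)}$, the statement follows.
\end{proof}

\subsection{The centered relaxation versus known cutting planes}

We end with two examples. In the first, the centered relaxation is exact, while the relaxations in Proposition~\ref{prop:main}(iii), even when combined, lose a factor that is linear in the degree.

\begin{example}
Let $|V|=r\ge4$, and let $E$ consist of $V$ and the sets $V\setminus\{v\}$, $v\in V$. Consider maximizing
\[
f(z)=\sum_{v\in V}z_{V\setminus\{v\}}-(r-1)z_V.
\]
On $\MS_G$, this function equals one if at most one node has the value zero, and it equals zero otherwise. The inequality $f(z)\le1$ is thus valid and centered, so $\MPC_G$ gives the exact bound $1$. So does the smaller LP of Remark~\ref{rem:small}, as one sees by summing the last inequality of~\eqref{eq:small} for $e=V$ over the edges $q=V\setminus\{v\}$.

Now define $\tilde z_S$ for all $S\subseteq V$ by
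\[
\tilde z_\emptyset=1,\qquad \tilde z_S=\tfrac23\ \text{ if }|S|=1,\qquad \tilde z_S=\tfrac13\ \text{ if }2\le|S|<r,\qquad\tilde z_V=0.
\]
These values do not increase as $S$ grows. We check that $\tilde z_J+\tilde z_K-\tilde z_L\le\tilde z_{J\cup K}$ whenever $L\subseteq J\cap K$ and $|L|\le1$. If one of $J,K$ contains the other, this follows from monotonicity. If $|J|,|K|\ge2$, the left-hand side is at most zero. In the remaining case we may assume that $J$ is a single node outside $K$, so that $L=\emptyset$. The left-hand side is then at most zero if $|K|\ge2$, and both sides equal $\frac13$ if $|K|=1$.

Hence $\tilde z$ satisfies every RMC of overlap at most one. It also satisfies~\eqref{eq:steps}, and therefore all inequalities~\eqref{eq:cover} and~\eqref{eq:chain}. These RMCs and all extended flower, running intersection and spanning-tree inequalities together give a bound of at least $f(\tilde z)=r/3$.
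\end{example}

\begin{example}
The centered relaxation and the complete edge relaxation are incomparable. Let $V=\{1,2,3\}$, and first let $E$ consist of the three pairs. The complete edge relaxation is then the McCormick relaxation. It contains the point with $z_{23}=0$ and all other coordinates equal to $\frac12$, which violates the valid centered inequality $z_{12}+z_{13}-z_{23}-z_1\le0$.

Now add the edge $V$, so that the complete edge relaxation becomes exact. Let $\tilde z$ equal $\frac12$ on the nodes and zero on the edges. For each $v\in V$, take the midpoint of the two points of $\MS_G$ whose sets of nodes of value one are $\{v\}$ and $V\setminus\{v\}$. The componentwise minimum of these three midpoints is $\tilde z$, so $\tilde z\in\MPC_G$. However, $\tilde z$ violates the valid inequality $z_1+z_2+z_3-z_{12}-z_{13}-z_{23}\le1$.

No LP relaxation of polynomial size implies the complete edge relaxation for all hypergraphs. Indeed, the latter is exact for the hypergraphs of Proposition~\ref{prop:two}, so on these hypergraphs such an LP would imply all RMCs of overlap two.
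\end{example}

\end{document}
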